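# Blahut–Arimoto Algorithms with Unconditional Error Guarantees for Capacity Bounds of Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou et al. gave Blahut–Arimoto algorithms for the superposition coding inner bound, Marton's inner bound and the UV outer bound. Their convergence theorems treat fixed multipliers and assume concavity on a superlevel set containing both the initial point and a maximizer. We modify the algorithms, using larger auxiliary alphabets, so that neither restriction is needed. First, for every finite channel and every resolution $\epsilon\in(0,1]$, $N$ iterations enclose the full max–min value in a computed interval of length at most $\epsilon+\frac{3}{2N}\ln|\Omega|$, where $\Omega$ is the working alphabet. Second, suppose that the input alphabet, or each output alphabet, has at most $k$ letters. Then the time for accuracy $\epsilon$ is polynomial in the channel size, and the exponent of $1/\epsilon$, up to logarithms, is $(k^2+k)/2$ for Marton's bound and $(k+1)/2$ for the other two. Third, under the exponential time hypothesis, these exponents are optimal among algorithms polynomial in the channel size, up to factors $O(\ln k)$ and $O(1)$, respectively. Approximation within any additive constant is NP-hard, even for degraded channels.

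**Keywords:** Blahut–Arimoto algorithm; broadcast channel; Marton's inner bound; UV outer bound; divergence covering; computational complexity

## 1. Introduction

The broadcast channel $p(y,z|x)$ and its superposition coding inner bound (SCIB) go back to Cover [1]. The other standard bounds are Marton's inner bound (MIB) [2] and the UV outer bound (UVOB) [3]. Separating two bounds on a given channel, as in the recent work on the suboptimality of MIB [4], requires control of a global maximum. The underlying problems are non-convex even for degraded channels [5].

The Blahut–Arimoto (BA) algorithm [6,7] was adapted to degraded channels by Yasui and Matsushima [8]. Dou, Liu, Niu, Bai, Han and Geng [9] extended it to SCIB, MIB and UVOB, whose supporting hyperplanes are max–min problems. Their Theorems 5–7 and Corollaries 1–3 give error $O(1/N)$ for the maximization part under a concavity hypothesis. For the minimization part they give an approximate one-step estimate. Related global optimality criteria for BA-type methods assume convexity [10], and dependence on the initial point has been observed in non-convex wiretap problems [11].

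In this paper, we remove the hypothesis and treat the whole max–min problem. In each bound, at most two conditional entropies destroy concavity. We replace only these by cross-entropies against a fixed list of distributions, and let the iteration optimize everything else, including the input. The multipliers are chosen inside each BA step, so there is no outer loop. We then prove conditional lower bounds showing that the resulting exponents are nearly unavoidable. Table 1 compares the guarantees.

**Table 1.** Guarantees of BA algorithms for broadcast channels. The last column assumes the exponential time hypothesis.

| Reference | Bound | Concavity assumed | Part analysed | Exponent of $1/\epsilon$ | Necessary exponent |
|---|---|---|---|---|---|
| [9] | all three | yes | max | | |
| this paper | SCIB, UVOB | no | max–min | $(k+1)/2$ | not $o(k)$ |
| this paper | MIB | no | max–min | $(k^2+k)/2$ | not $o(k^2/\ln k)$ |

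Several ingredients are known. Viewing an auxiliary variable as a mixture of distributions is classical [12], and so is optimizing weights on a fixed grid (see the discussion in [13]). Grid search has been used for the sum capacity of multiple-access channels [14]. Our telescoping estimate is Arimoto's [7], in the form used for relatively smooth functions [15]. The choice of multipliers is an entropic version of the gradient mapping for minimax problems [16]. The closest hardness result we know is by Bruno and Vaccaro [17], who show that the information bottleneck is NP-hard at inverse-polynomial accuracy.

All alphabets are finite and logarithms are natural. We write $\bar\theta=1-\theta$, $[m]=\{1,\dots,m\}$, $H_b$ for binary entropy, and $D_{A|B}(q\|Q)$ for conditional divergence averaged under $q$. Auxiliary variables are independent of $(Y,Z)$ given $X$. Put
$$k_Y=\min\{|\mathcal X|,|\mathcal Y|\},\qquad k_Z=\min\{|\mathcal X|,|\mathcal Z|\},\qquad k=\max\{k_Y,k_Z\}.$$

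Section 2 gives background, Section 3 the algorithms, and Section 4 their analysis. Section 5 contains the lower bounds. Proofs are in the appendices.

## 2. Mathematical Background

### 2.1. The Concavity Hypothesis

For the bound under consideration, let $C_\theta$ be the maximum of $\theta R_Y+\bar\theta R_Z$. We assume $\theta\in(0,\frac12]$ and put $\lambda=\theta/\bar\theta$. For $\theta>\frac12$, one exchanges the receivers in MIB and UVOB, while $C_\theta=2\theta C_{1/2}$ for SCIB [9, Theorem 3].

For MIB, $C_\theta=\max_q\min_{\alpha\in[0,1]}M(\alpha,q)$ [9, Lemma 3], where
$$M(\alpha,q)/\bar\theta=(1-\alpha\lambda)I(W;Z)+\alpha\lambda I(W;Y)+I(V;Z|W)+\lambda I(U;Y|W)-\lambda I(U;V|W).\tag{1}$$
Theorem 6 of [9] assumes that $M(\alpha,\cdot)$ is concave on a connected component of a superlevel set containing the initial point $q_0$ and a maximizer. This holds only in degenerate cases.

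**Proposition 1.** *If $|\mathcal V|\ge2$ and $p(z|x)$ depends on $x$, this hypothesis implies that $q_0$ is already a maximizer.*

### 2.2. Divergence Coverings

We need a short list of distributions that approximates every distribution in divergence. Such coverings are studied in [18]. We use the following explicit one.

**Lemma 1.** *For $m\ge1$ and $\epsilon\in(0,1]$, there is a list $\mathcal N(m,\epsilon)$ of at most $5m(60/\epsilon)^{(m-1)/2}$ distributions on $[m]$ such that every distribution $\pi$ satisfies $D(\pi\|T)\le\epsilon$ for some member $T$. All entries are at least $\epsilon/(14m)$. The list can be generated in time $\mathrm{poly}(m,\ln(2/\epsilon))$ per member.*

Fix $\epsilon$. If $|\mathcal Z|\le|\mathcal X|$, let $\mathcal N_Z=\mathcal N(k_Z,\epsilon)$. Otherwise, let $\mathcal N_Z$ be the image of that list under $p(z|x)$. By data processing, every output distribution of $Z$ is within divergence $\epsilon$ of a member of $\mathcal N_Z$. Define $\mathcal N_Y$ likewise.

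In the same way, $\mathcal N(k_Y^2,\epsilon)$ yields a list $\mathcal N_{UY}$ covering all possible laws of $(U,Y)$ with $U\in[k_Y]$.

## 3. Blahut–Arimoto Algorithms with Fixed Output Lists

For each bound we write
$$C_\theta=\bar\theta J^*,\qquad J^*=\sup_qJ(q),\qquad J=\min_tJ_t,$$
where the supremum allows all finite auxiliary alphabets. We then specify a working alphabet $\Omega$, functions $L_t$ that replace the $J_t$, a constant $\kappa$, and a dimension $r$.

### 3.1. Superposition Coding Inner Bound

Use the representation $\mathcal C$ in [9, Lemma 1], with the auxiliary variable renamed $V$:
$$R_Z\le I(V;Z),\qquad R_Y+R_Z\le\min\{I(X;Y|V)+I(V;Z),\,I(X;Y)\}.$$
Maximizing $\lambda(R_Y+R_Z)+\bar\lambda R_Z$ gives the minimum of
$$J_1=I(V;Z)+\lambda I(X;Y|V),\quad J_2=\bar\lambda I(V;Z)+\lambda I(X;Y),\quad J_3=I(X;Y).\tag{2}$$

Let $v\in\mathcal V$ index the members $T_v$ of $\mathcal N_Z$, and let $\Omega=\mathcal V\times\mathcal X$. Obtain $L_t$ from $J_t$ by replacing $I(V;Z)$ with $H(Z)+\mathbb E\ln T_V(Z)$. Put $\kappa=1+\lambda$ and $r=k_Z-1$.

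### 3.2. Marton's Inner Bound

Let $J_1,J_2$ be the right-hand side of (1) at $\alpha=0,1$. In terms of entropies,
$$\begin{aligned}
J_1&=H(Z)+\lambda H(Y|W)+\lambda H(U|V,W)-H(Z|V,W)-\lambda H(U,Y|W),\\
J_2&=\bar\lambda H(Z)+\lambda H(Y)+\lambda H(Z|W)+\lambda H(U|V,W)-H(Z|V,W)-\lambda H(U,Y|W).
\end{aligned}\tag{3}$$
The next lemma is a version of the cardinality reductions of Gohari, El Gamal and Anantharam [19].

**Lemma 2.** *In the supremum defining $J^*$, it suffices to take $\mathcal U=[k_Y]$.*

Take this $\mathcal U$. Let $v$ index $\mathcal N_Z$, let $w$ index $\mathcal N_{UY}$, and let $\Omega=\mathcal U\times\mathcal V\times\mathcal W\times\mathcal X$. Obtain $L_t$ by replacing the last two terms in each line of (3) with
$$\mathbb E\ln T_V(Z)+\lambda\,\mathbb E\ln T_W(U,Y).$$
Put $\kappa=1+2\lambda$ and $r=k_Y^2+k_Z-2$. No enumeration of mappings $x(u,v,w)$ is involved.

### 3.3. UV Outer Bound

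The proof of [9, Theorem 4] gives the three functions
$$\begin{aligned}
J_1&=I(V;Z)+\lambda I(U;Y),\\
J_2&=\bar\lambda I(V;Z)+\lambda I(U;Y)+\lambda I(X;Z|U),\\
J_3&=I(V;Z)+\lambda I(X;Y|V).
\end{aligned}\tag{4}$$
Let $u$ index $\mathcal N_Y$, let $v$ index $\mathcal N_Z$, and let $\Omega=\mathcal U\times\mathcal V\times\mathcal X$. Replace $I(V;Z)$ as in Section 3.1, and replace $I(U;Y)$ with $H(Y)+\mathbb E\ln T_U(Y)$. Put $\kappa=1+\lambda$ and $r=k-1$.

### 3.4. The Iteration

The terms $H(Y|X)$ and $H(Z|X)$ are linear in $q$. Hence, in all three cases,
$$L_t(q)=\sum_ic_{ti}H(A_{ti}|B_{ti})+\langle q,l_t\rangle,\qquad c_{ti}\ge0,\quad\sum_ic_{ti}\le\kappa.\tag{5}$$
Here $A_{ti},B_{ti}$ are groups of the variables, and $\langle q,l\rangle=\sum_\omega q(\omega)l(\omega)$. Write $L=\min_tL_t$ and $L^*=\max_qL(q)$.

For a positive distribution $Q$ on $\Omega$, extended by the channel, define
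$$\varphi_t[Q](\omega)=l_t(\omega)-\sum_ic_{ti}\,\mathbb E[\ln Q(A_{ti}|B_{ti})\mid\omega].\tag{6}$$
For a probability vector $\alpha$ on the two or three indices $t$, put $\varphi_\alpha=\sum_t\alpha_t\varphi_t$.

**Algorithm 1: Computing SCIB, MIB or UVOB**

**Input:** $p(y,z|x)$, $\theta$, $\epsilon$, $N$.

**Initialization:** $q_0$ uniform on $\Omega$.

**For** $n=1,\dots,N$:

1. Compute $\varphi_t=\varphi_t[q_{n-1}]$ by (6).
2. Choose $\alpha$ to minimize the convex function $\Lambda(\alpha)=\kappa\ln\sum_\omega q_{n-1}(\omega)e^{\varphi_\alpha(\omega)/\kappa}$. Call the minimum $\Lambda_n$.
3. Set $q_n=q_{n-1}\exp\{(\varphi_\alpha-\Lambda_n)/\kappa\}$.

**Output:** $q_N$ and
$$\underline C_N=\bar\theta L(q_N),\qquad \overline C_N=\epsilon+\frac{\bar\theta}{N}\Big(\sum_{n=1}^N\Lambda_n+\kappa\max_\omega\ln\frac{q_N(\omega)}{q_0(\omega)}\Big).$$

**Remark 1.** The algorithm alternately maximizes $\min_t\kappa\langle q,d_t[Q]-\ln q\rangle$ over $Q$ and $q$, where $d_t[Q]=\ln Q+\varphi_t[Q]/\kappa$. Each function in this minimum has the basic form of [9]. Remark 3 of [9] reports oscillations under global updates of $\alpha$. Here $\alpha$ is chosen before every single update of $q$, and the values are monotone.

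## 4. Convergence Analysis

The first lemma bounds the loss caused by the fixed lists. The second takes the place of the concavity hypothesis.

**Lemma 3.** *For each bound, $L(q)\le J(q)$ for all $q$ on $\Omega$, and $C_\theta\le\bar\theta L^*+\epsilon$.*

**Lemma 4.** *For all $t$, all $q$ and all $Q>0$,*
$$L_t(q)\le\langle q,\varphi_t[Q]\rangle\le L_t(q)+\kappa D(q\|Q).$$

Together they give the main result.

**Theorem 1.** *Let the channel be any finite broadcast channel, and let $\theta\in(0,\frac12]$ and $\epsilon\in(0,1]$. For each of SCIB, MIB and UVOB, the sequence $\underline C_N$ of Algorithm 1 is nondecreasing, and for every $N\ge1$,*
$$\underline C_N\le\bar\theta J(q_N)\le C_\theta\le\overline C_N\le\underline C_N+\epsilon+\frac{3\ln|\Omega|}{2N}.$$

By Lemma 1, $\ln|\Omega|\le\ln|\mathcal X|+O((r+1)\ln(2/\epsilon))$. The choice $\epsilon=1/N$ therefore gives error
$$O\Big(\frac{\ln|\mathcal X|+(r+1)\ln(2N)}{N}\Big)$$
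with an absolute constant.

For rational data, let $\ell$ be the bit length of the channel matrix and $\theta$.

**Corollary 1.** *There is an absolute constant $c_0$ such that, for $\epsilon\in(0,1]$, the value $C_\theta$ can be computed deterministically to within $\epsilon$ in time*
$$(c_0/\epsilon)^{r/2+1}\,\mathrm{poly}(\ell,\ln(2/\epsilon)).$$
*The exponent $r/2+1$ is $(k_Z+1)/2$ for SCIB, $(k+1)/2$ for UVOB, and $(k_Y^2+k_Z)/2$ for MIB.*

For example, if the weaker receiver of a degraded channel has binary output, the exponent for its capacity region is $3/2$, however large $\mathcal X$ and $\mathcal Y$ are.

## 5. Complexity Results

We use two standard hypotheses about deterministic algorithms.

- **ETH**, in its sparsified form [20]: for some $a>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{am})$.
- **Gap-ETH** [21]: for some $a,\eta>0$, time $O(2^{am})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

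Below, $f$ denotes an arbitrary computable function.

### 5.1. Degraded Broadcast Channels

**Theorem 2.** *Fix a rational $\theta\in(0,\frac12)$. Consider channels in which $Z$ is a function of $Y$, so that all three values $C_\theta$ equal that of the capacity region.*

1. *For every constant $\epsilon>0$, computing $C_\theta$ to within $\epsilon$ is NP-hard.*
2. *Under Gap-ETH, for some constant $\epsilon>0$, this cannot be done in time $2^{o(k)}\mathrm{poly}(\ell)$.*
3. *Under ETH, with $\epsilon$ part of the input, it cannot be done in time $f(k)(\ell/\epsilon)^{o(k)}$.*

Parts 2 and 3 match Corollary 1 for SCIB and UVOB, up to a constant factor in the exponent.

### 5.2. Marton's Inner Bound

**Theorem 3.** *Fix a rational $\theta\in(0,\frac12]$. Under ETH, the value $C_\theta$ of MIB for general channels cannot be computed to within $\epsilon$ in time $f(k)(\ell/\epsilon)^{o(k^2/\ln k)}$.*

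Thus, under ETH, MIB is strictly harder to evaluate than SCIB and UVOB, already for the sum rate.

## 6. Discussion and Conclusions

Fixing one or two lists of output distributions gives BA algorithms with a global error bound and a valid stopping rule on every finite channel. The price is the size of the auxiliary alphabets, which is practical only for small $k$. We report no numerical experiments, and Theorem 1 makes no claim about the unmodified iterations of [9].

Some gaps remain. For MIB, a factor $\ln k$ separates the exponents in Corollary 1 and Theorem 3. At constant accuracy, our MIB algorithm takes time $2^{O(k^2)}\mathrm{poly}(\ell)$, while Theorem 2 excludes only $2^{o(k)}\mathrm{poly}(\ell)$. Finally, Theorem 2(3) and Theorem 3 use large input alphabets, so they do not restrict the dependence on $\epsilon$ when $|\mathcal X|$ is fixed.

## Appendix A. Proofs of Results in Sections 2 and 3

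**Proof of Proposition 1.** Suppose $q_0$ is not a maximizer. Then the level is below the maximum, so the component contains a relative neighbourhood of the maximizer. In particular, it contains an open ball of positive distributions.

Fix the marginal $q(u,v,w)$ of the centre of this ball and vary the kernel $q(x|u,v,w)$. In (1), the last term is constant and the other four are convex. Since their sum is concave on an open set, $I(V;Z|W)$ is affine there. By analyticity, it is affine on all positive kernels.

This function is nonnegative and vanishes at the uniform kernel, which is an interior point. Hence it vanishes identically. This is impossible when $|\mathcal V|\ge2$ and $p(z|x)$ depends on $x$. □

**Proof of Lemma 1.** Put $\rho=\lceil\sqrt{3/\epsilon}\rceil$ and $R=\rho\sqrt m$. For every vector $a$ of positive integers with
$$\sum_i(a_i-1)^2\le R^2<\sum_ia_i^2,\tag{A1}$$
include the distribution $T_a(i)=a_i^2/\sum_ja_j^2$.

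Given $\pi$, take $a_i=\lfloor R\sqrt{\pi_i}\rfloor+1$, which satisfies (A1). Let $t_i=a_i^2/R^2$ and $z_i=\sqrt{\pi_i/t_i}\le1$. Two uses of $\ln z\le z-1$ give
$$\begin{aligned}
D(\pi\|T_a)&\le\sum_i\Big(\pi_i\ln\frac{\pi_i}{t_i}-\pi_i+t_i\Big)\le\sum_it_i(1-z_i)^2(1+2z_i)\\
&\le3\sum_i(\sqrt{t_i}-\sqrt{\pi_i})^2\le\frac{3m}{R^2}\le\epsilon.
\end{aligned}$$

Each unit cube $\prod_i[a_i-1,a_i]$ meets the sphere of radius $R$. It therefore lies in the positive orthant between radii $(\rho-1)\sqrt m$ and $(\rho+1)\sqrt m$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $\rho+1\le(2+\sqrt3)/\sqrt\epsilon$. So the number of cubes is at most
$$(\pi e/2)^{m/2}\,2m(\rho+1)^{m-1}\le5m(60/\epsilon)^{(m-1)/2}.$$
Also $T_a(i)\ge1/(m(\rho+1)^2)\ge\epsilon/(14m)$.

Every proper prefix satisfying the left inequality of (A1) extends to a solution, and the admissible last coordinates form an interval. Backtracking thus generates the list in the stated time. □

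**Proof of Lemma 2.** For each $w$, consider the polytope of vectors $\pi\ge0$ on the support of $q(u|w)$ satisfying
$$\sum_u\pi(u)q(y|u,w)=q(y|w)\quad\text{for all }y.$$
Its points are distributions. The matrix $q(y|u,w)$ has rank at most $k_Y$, so every vertex has at most $k_Y$ nonzero entries.

Write $q(u|w)$ as a mixture of vertices, and let $W'$ be the mixing index. Generate it so that $W'\to(U,W)\to(V,X,Y,Z)$ is Markov. Then $I(W';Y|W)=0$.

Replace $W$ by $(W,W')$. The terms $I(W;Y)$ and $I(U;Y|W)$ do not change, and $I(U;V|W)$ decreases by $I(W';V|W)$. For every $\alpha$, the right-hand side of (1) changes by
$$I(W';Z|V,W)+\lambda I(W';V|W)-\alpha\lambda I(W';Z|W).$$
This is at least $\lambda I(W';V,Z|W)-\lambda I(W';Z|W)\ge0$. Finally, relabel $U$ into $[k_Y]$ separately for each $(w,w')$. □

## Appendix B. Proofs of Results in Section 4

**Proof of Lemma 3.** Cross-entropy is at least entropy, so $L_t\le J_t$.

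Conversely, take any $q$ on arbitrary finite auxiliary alphabets. For SCIB and UVOB, let $\hat V$ be a function of $V$ with $D(q_{Z|v}\|T_{\hat v})\le\epsilon$. Then
$$\mathbb E\ln T_{\hat V}(Z)\ge-H(Z|V)-\epsilon.$$
For UVOB, define $\hat U$ in the same way.

For MIB, assume $\mathcal U=[k_Y]$ by Lemma 2 and keep $U$. Choose $\hat V$ as a function of $(V,W)$, and $\hat W$ as a function of $W$, so that
$$D(q_{Z|v,w}\|T_{\hat v})\le\epsilon,\qquad D(q_{UY|w}\|T_{\hat w})\le\epsilon.$$

Let $\hat q$ be the resulting law on $\Omega$. In every entropy appearing in (5), only the conditioning has changed, and it has become coarser. These entropies therefore do not decrease. The replaced terms have total weight at most $1+\lambda$. Hence $L_t(\hat q)\ge J_t(q)-(1+\lambda)\epsilon$ for all $t$. Since $\bar\theta(1+\lambda)=1$, the claim follows. □

**Proof of Lemma 4.** By (5) and (6),
$$\langle q,\varphi_t[Q]\rangle-L_t(q)=\sum_ic_{ti}D_{A_{ti}|B_{ti}}(q\|Q).$$
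By the chain rule and data processing, each divergence lies between $0$ and $D(q\|Q)$. □

**Proof of Theorem 1.** Consider step $n$, with its minimizer $\alpha$. The partial derivatives of $\Lambda$ at $\alpha$ are $\langle q_n,\varphi_t\rangle$. Optimality on the simplex therefore gives
$$\langle q_n,\varphi_t\rangle\ge\langle q_n,\varphi_\alpha\rangle\quad\text{for all }t.\tag{B1}$$
The update says that $\varphi_\alpha=\Lambda_n+\kappa\ln(q_n/q_{n-1})$. By (B1) and the right inequality of Lemma 4,
$$L(q_n)\ge\langle q_n,\varphi_\alpha\rangle-\kappa D(q_n\|q_{n-1})=\Lambda_n.\tag{B2}$$
By the left inequality, every $q$ satisfies
$$L(q)\le\langle q,\varphi_\alpha\rangle=\Lambda_n+\kappa\Big\langle q,\ln\frac{q_n}{q_{n-1}}\Big\rangle.\tag{B3}$$

Taking $q=q_{n-1}$ gives $L(q_{n-1})\le\Lambda_n\le L(q_n)$, which is the monotonicity. Averaging (B3) over $n$ gives
$$L^*\le\frac1N\Big(\sum_{n=1}^N\Lambda_n+\kappa\max_\omega\ln\frac{q_N(\omega)}{q_0(\omega)}\Big)\le L(q_N)+\frac{\kappa\ln|\Omega|}{N}.$$
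Now apply Lemma 3 and $\bar\theta\kappa\le1+\theta\le\frac32$. □

**Proof of Corollary 1.** Take $N=1+\lceil\epsilon^{-1}\ln|\Omega|\rceil$. For SCIB and MIB, evaluating all $\varphi_t$, or one value of $\Lambda$, takes $(60/\epsilon)^{r/2}\mathrm{poly}(\ell)$ operations by Lemma 1. For UVOB, each $\varphi_t$ is a function of $(u,x)$ plus a function of $(v,x)$. Thus $q_n$ keeps the form $q(x)q(u|x)q(v|x)$, all sums factor, and the same count applies.

*Finite precision.* Round each $\varphi_t$ to within $\epsilon$, and accept any rational $\alpha$ satisfying (B1) to within $\epsilon$. Store $\ln q_n$, up to normalization, as the exact running sum of the rounded $\varphi_\alpha/\kappa$. Then (B2) loses at most $2\epsilon$ and (B3) at most $\epsilon$, so
$$L^*-\epsilon-\frac{\kappa\ln|\Omega|}N\le\frac1N\sum_n\Lambda_n\le L^*+2\epsilon.$$
By Lemma 3, this average determines $C_\theta$ to within $O(\epsilon)$.

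*Finding $\alpha$.* The lower bound on the entries in Lemma 1 gives $|l_t|\le b$ for some $b=O(\ln(2|\mathcal X||\mathcal Y||\mathcal Z|/\epsilon))$. We have $\varphi_t\ge l_t$ before rounding, and $\Lambda_n\le J^*+2\le2\ln|\mathcal X|+2$. So each step lowers $\ln q_n(\omega)$ by at most $O(b)$.

Every conditional probability in (6) is at least $Q(\omega)p(y,z|x)$. Hence $|\varphi_t|\le\Xi$ throughout, where $1\le\Xi=O(\ln|\Omega|+Nb)$.

Along the segment from $\alpha$ to a vertex of the simplex, $\Lambda$ has second derivative at most $4\Xi^2$. If (B1) fails by more than $\epsilon$, a step of size $\epsilon/(4\Xi^2)$ lowers $\Lambda$ by more than $\epsilon^2/(8\Xi^2)$. It therefore suffices to minimize $\Lambda$ to that accuracy. In dimension at most two, the ellipsoid method does so with $\mathrm{poly}(\ln(2\Xi/\epsilon))$ evaluations.

All numbers need only $\mathrm{poly}(\ell,\ln(2/\epsilon))$ bits. Rescaling $\epsilon$ by a constant finishes the proof. □

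## Appendix C. Proofs of Results in Section 5

In this appendix, lower-case letters also denote random components of the input and outputs. All channel randomness is independent. We begin with two lemmas.

**Lemma C1.** *Let $\lambda<1$, $\mu=1/\bar\lambda$ and $K>0$, and define $\delta$ by $\lambda\bar\delta=K\delta\bar\lambda$. Let $A,B$ be the outputs of two channels with input $X$ and disjoint output alphabets. With probability $\delta$, set $Y=Z=B$. Otherwise, set $Y=A$ and erase $Z$. Then the three bounds and the capacity region all have*
$$C_\theta=\bar\theta\delta\bar\lambda\max_{q(v,x)}\Phi,\qquad \Phi=K\,I(X;A|V)-I(X;B|V)+\mu I(X;B).$$

**Proof.** Since $Z$ is a function of $Y$, the function $J_1$ is the smallest in (2). It equals $J_3$ in (4), so the value of UVOB is at most that of SCIB. Both MIB and the capacity region lie between these two regions. Finally,
$$I(V;Z)+\lambda I(X;Y|V)=\delta I(V;B)+\lambda\bar\delta I(X;A|V)+\lambda\delta I(X;B|V)=\delta\bar\lambda\Phi.\qquad□$$

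**Lemma C2.** *Let $a\in[s]$ and a bit $\xi$ be functions of $X$. Let $c=\xi\oplus\mathrm{Bern}(a/(2s+1))$, and let $G\to X\to c$ be Markov. Then some function $\hat a(G)$ satisfies $P(\hat a\ne a)\le18s^2I(X;c|G)$.*

**Proof.** The probability $\pi=P(c=1|X)$ is a multiple of $1/(2s+1)$ and determines $a$. By Pinsker's inequality, $I(X;c|G)\ge2\mathbb E(\pi-\mathbb E[\pi|G])^2$. Round $\mathbb E[\pi|G]$ to the nearest possible value of $\pi$. An error requires a deviation of at least $1/(2(2s+1))$. By Markov's inequality, its probability is at most $2(2s+1)^2I(X;c|G)$. □

**Proof of Theorem 2, parts 1 and 2.** Gap 3-SAT is NP-hard for some constant gap [22]. The reductions in [23] turn it into Max-Cut on graphs of bounded degree $d$ with $O(m)$ edges, with a gap that is a constant fraction of the edges.

Remove isolated vertices, take two copies of the graph, and join each vertex $i$ to its copy by $d-\deg i$ parallel edges. All new edges can be cut at no loss, so a constant gap remains. We may thus assume a $d$-regular multigraph on $n=O(m)$ vertices. Orient its edges, and let $\beta$ be the smallest possible fraction of uncut edges.

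*The channel.* Apply Lemma C1 with $K>1$ and $X=(i,b)$, where $i$ is a vertex and $b$ is a bit. Let $A=i$ and $B=(e,c)$. Here $e$ is a uniform edge at $i$, and $c=b$ if $i$ is the tail of $e$, while $c=1-b$ otherwise. Then
$$\Phi=KH(i|V)-H(e|V)-H(c|e,V)+\ln d+\mu(H(B)-\ln d).$$
We claim that
$$0\le\max\Phi-(K-1+\mu)\ln n-(1-\beta)\ln2\le\frac1{4(K-1)}.\tag{C1}$$

*Lower bound.* Let $V$ be a fair bit, let $i$ be uniform and independent of $V$, and let $b$ be the side of $i$ in an optimal cut, flipped by $V$. Then $H(e|V)=\ln(nd/2)$, $H(B)=\ln(nd)$ and $H(c|e,V)=\beta\ln2$.

*Upper bound.* Use $H(B)\le\ln(nd)$, and condition on a value of $V$. Let $\pi$ be the conditional law of $i$. Let $D$ and $\sigma$ be its divergence and total variation distance from the uniform law, so that $D\ge2\sigma^2$. Then $H(i)=\ln n-D$, and data processing gives $H(e)\ge\ln(nd/2)-D$.

By concavity, $H(c|e)$ is smallest when $b$ is a function of $i$. In that case, an uncut edge $ij$ contributes at least $(2\ln2)\min\{\pi_i,\pi_j\}/d$, because $H_b(z)\ge(2\ln2)\min\{z,1-z\}$. Moreover,
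$$\min\{\pi_i,\pi_j\}\ge\tfrac1n-(\tfrac1n-\pi_i)^+-(\tfrac1n-\pi_j)^+.$$
Summing over the uncut edges gives $H(c|e)\ge(\beta-2\sigma)\ln2$. The middle expression in (C1) is therefore at most the maximum over $\sigma$ of $2\sigma\ln2-2(K-1)\sigma^2$. This maximum is below $1/(4(K-1))$.

*Conclusion.* Choose $K$ to be a large constant. By (C1), some constant accuracy in $C_\theta$ decides the gap problem. All alphabets have size $O(m)$, which proves part 2.

The $t$-fold product of the channel again has $Z$ as a function of $Y$, and its capacity region is $t$ times the original. For constant $t$ it has polynomial size. This proves part 1. □

**Proof of Theorem 2, part 3.** We first encode 3-SAT as a vector-sum problem, following the splitting idea of [24]. Fix an integer $h\ge2$, and put $g=\lceil m/h\rceil$ and $s=32^g$.

Write each clause as $l_1+l_2+l_3+y+y'-3=0$, where the $l$'s are its literals and $y,y'$ are new binary unknowns. Divide these equations into $h$ groups of at most $g$. Combine each group into one equation with weights $1,4,4^2,\dots$. Each left-hand side lies in $[-3,2]$, so the combined equation holds exactly when all its members do.

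Divide the at most $5m$ unknowns into $h$ blocks of $5g$, padding if necessary. Index the assignments to a block by $a\in[s]$, and absorb constants into the first block. We obtain integers $w_j(i,a)$ with $|w_j(i,a)|\le s$ such that the formula is satisfiable exactly when some $a_1,\dots,a_h$ satisfy
$$\sum_{i=1}^hw_j(i,a_i)=0\quad\text{for all }j\in[h].\tag{C2}$$

*The channel.* Apply Lemma C1 with $K=6\mu$ and $X=(i,a,\xi,\xi')$, where $\xi,\xi'$ are bits. Let $B=(i,c)$, with $c$ as in Lemma C2. Let $A$ be one of the following, each chosen with probability $\frac13$ and written in its own alphabet:

- $A_1=i$;
- $A_2=(j,c')$, where $j$ is uniform on $[h]$ and $c'\sim\mathrm{Bern}(\frac12+\frac{w_j(i,a)}{4s})$;
- $A_3=\xi'\oplus\mathrm{Bern}(\nu_{ia})$.

Put $\tau=1/(100h^3s^3)$ and $\zeta=\tau/(8\mu)$. By bisection, choose rational $\nu_{ia}$ so that for each input $x$,
$$\Big|H_b(\nu_{ia})+H(c'|j,X=x)+\tfrac12H_b\big(\tfrac a{2s+1}\big)-\tfrac32\ln2\Big|\le\zeta.$$
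This is possible because $H(c'|j,X=x)\in[H_b(\frac14),\ln2]$. Up to an error of $2\mu\zeta=\tau/4$, we then have
$$\Phi=(2\mu-1)H(i|V)+2\mu H(c'|j,V)+2\mu H(A_3|V)+\mu H(B)-I(X;c|i,V)-3\mu\ln2.$$
Put $\Phi_0=(3\mu-1)\ln h+2\mu\ln2$.

*Satisfiable case.* Take $i,\xi,\xi'$ independent and uniform, $a=a_i$ from (C2), and $V=\xi$. All four entropies are maximal and the mutual information is zero. Thus $\Phi\ge\Phi_0-\tau/4$.

*Converse.* Suppose $\Phi\ge\Phi_0-3\tau/4$. Since $\mu\ge1$, there is a value of $V$ given which
$$[\ln h-H(i)]+[\ln2-H(c'|j)]+I(X;c|i)\le\tau.$$
Work under this conditional law. Lemma C2 gives $a_1,\dots,a_h$ with $P(a\ne a_i)\le18s^2\tau$. By Pinsker's inequality, the law of $i$ is within $\sqrt{2\tau}$ of uniform in $\ell_1$ norm, and $|\mathbb Ew_j(i,a)|\le s\sqrt{8h\tau}$ for each $j$. Hence
$$\Big|\sum_iw_j(i,a_i)\Big|\le hs\big(\sqrt{8h\tau}+\sqrt{2\tau}+36s^2\tau\big)<1.$$
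These sums are integers, so (C2) holds.

*Conclusion.* The channel has $k\le5h+2$, and both $\ell$ and the required $1/\epsilon$ are $(hs)^{O(1)}$. For fixed $h$, an algorithm with the excluded running time would solve 3-SAT in time $O(2^{\eta_hm})$, where $\eta_h\to0$ as $h\to\infty$. This contradicts ETH. □

**Proof of Theorem 3.** Marx [25] proved that, under ETH, systems of $K$ binary constraints on variables with domain $[s]$ cannot be decided in time $f(K)s^{o(K/\ln K)}$. We reduce this problem to MIB with $k=O(\sqrt K)$. We may assume that each constraint allows at least one pair.

*Step 1: placing the constraints in a square.* Replace each variable by a path of copies joined by equalities, one copy for each occurrence. Then subdivide every constraint with a new variable required to equal one endpoint. The constraint graph is now simple and bipartite. It has degree at most three and at most $3K$ variables on each side.

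Put $g=\lceil\sqrt{3K}\rceil$ and $h=9g+1$. We use a greedy argument familiar from harmonious graph colouring. Assign the left variables to $h$ rows, with at most $g$ in a row, so that variables with a common neighbour are in different rows. At each choice, at most $g+6<h$ rows are forbidden.

Next assign the right variables to $h$ columns so that no two constraints occupy the same cell. Each row takes part in at most $3g$ constraints, so at most $9g<h$ columns are forbidden. Fill each empty cell with a trivial constraint on two new variables.

Now each cell $(i,j)$ carries one relation $\mathcal R_{ij}\subseteq[s]^2$, between a variable $\gamma(i,j)$ of row $i$ and a variable $\gamma'(i,j)$ of column $j$.

*Step 2: the channel.* Put
$$\delta=\lambda/20,\qquad\tau=1/(100h^4s^2),\qquad\zeta=\lambda\tau/8.$$
Choose rational $\nu_a$ with $|H_b(\nu_a)+H_b(\frac a{2s+1})-\ln2|\le\zeta$.

The input is $X=(i,j,a,b,\xi,\xi')$, where $(a,b)\in\mathcal R_{ij}$ and $\xi,\xi'$ are bits. The output $Y$ is one of the following, written in disjoint alphabets:

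- $i$, with probability $1-2\delta$;
- $A=(\tilde j,c)$, with probability $\delta$, where $\tilde j$ is uniform among the columns with $\gamma(i,\tilde j)=\gamma(i,j)$, and $c=\xi\oplus\mathrm{Bern}(\frac a{2s+1})$;
- $A'=(j,\,\xi\oplus\mathrm{Bern}(\nu_a))$, with probability $\delta$.

Define $Z$ symmetrically, exchanging rows with columns and $(a,\xi)$ with $(b,\xi')$. Call its three forms $j$, $B=(\tilde i,c')$ and $B'$. Both outputs have $5h$ letters. Put
$$J_0=(1+\lambda)\big[(1-2\delta)\ln h+\delta\ln2\big].$$

*Step 3: the satisfiable case.* Let $W$ be constant, and let $U=(i,\xi)$ and $V=(j,\xi')$ be independent and uniform. Let $(a,b)$ be the values of a satisfying assignment at the cell $(i,j)$.

Both $j$ and $\tilde j$ are uniform and independent of $U$, and each of them determines $a$ given $U$. Both $A$ and $A'$ are uniform. Hence
$$I(U;A)+I(U;A')=2\ln2-\mathbb E\big[H_b(\tfrac a{2s+1})+H_b(\nu_a)\big]\ge\ln2-\zeta.$$
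The same holds for $V$. By (1),
$$J^*\ge J_0-2\delta\zeta=J_0-\delta\lambda\tau/4.\tag{C3}$$

*Step 4: an upper bound for every $q$.* Taking $\alpha=\frac12$ in (1) gives
$$J(q)\le I(V,W;Z)+\lambda I(U,W;Y)-\tfrac\lambda2[I(W;Y)+I(W;Z)]-\lambda I(U;V|W).\tag{C4}$$
Put $\tilde U=(U,i)$, $\tilde V=(V,j)$ and
$$\Theta=I(\tilde U;\tilde V|W)+[\ln h-H(i|W)]+[\ln h-H(j|W)].$$
Since $I(\tilde U;\tilde V|W)\le I(U;V|W)+H(i|U,W)+H(j|V,W)$, we have
$$\Theta\le I(U;V|W)+[\ln h-I(U,W;i)]+[\ln h-I(V,W;j)]+I(W;i)+I(W;j).$$
Expand (C4) over the three forms of each output. Each of the five nonnegative terms above is subtracted with weight at least $\lambda/4$. Therefore
$$\begin{aligned}
J(q)\le{}&(1+\lambda)(1-2\delta)\ln h-\tfrac\lambda4\Theta\\
&+\delta\lambda[I(U,W;A)+I(U,W;A')]+\delta[I(V,W;B)+I(V,W;B')].
\end{aligned}\tag{C5}$$

Given $i$, the kernel from $j$ to $\tilde j$ is doubly stochastic, so
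$$H(\tilde j|\tilde U,W)\ge H(j|\tilde U,W)\ge\ln h-\Theta.$$
The pair $(i,\tilde j)$ determines $\gamma=\gamma(i,j)$. Given $\gamma$, the column $\tilde j$ is independent of $(X,c,U,W)$. Thus
$$H(c|\tilde j,\tilde U,W)=\mathbb EH_b(\tfrac a{2s+1})+E_Y,\qquad E_Y:=I(X;c|\gamma,\tilde U,W).$$
The bit in $A'$ has conditional entropy at least $\mathbb EH_b(\nu_a)$, and $H(A),H(A')\le\ln(2h)$. It follows that
$$I(U,W;A)+I(U,W;A')\le2\Theta+\ln2+\zeta-E_Y.$$
The same bound holds for $B,B'$, with $E_Z=I(X;c'|\gamma',\tilde V,W)$. Substitute both into (C5) and use $\lambda/4-4\delta=\delta\ge\delta\lambda$:
$$J(q)\le J_0+\delta\lambda\tau/4-\delta\lambda(\Theta+E_Y+E_Z).\tag{C6}$$

*Step 5: recovering an assignment.* Suppose $J(q)\ge J_0-3\delta\lambda\tau/4$. By (C6), $\Theta+E_Y+E_Z\le\tau$.

Lemma C2 gives functions $\hat a(\gamma,\tilde U,W)$ and $\hat b(\gamma',\tilde V,W)$, which we extend arbitrarily outside their supports. Let $P$ be the law of $(W,\tilde U,\tilde V)$, and let $\mathcal E$ be the event $(\hat a,\hat b)\notin\mathcal R_{ij}$. Since $(a,b)\in\mathcal R_{ij}$ always holds, $P(\mathcal E)\le18s^2\tau$.

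Define
$$P'(w,i,u,j,v)=h^{-2}\,q(w)\,q(u|w,i)\,q(v|w,j),$$
choosing undefined conditional laws arbitrarily. Then $D(P\|P')=\Theta$. By Pinsker's inequality,
$$P'(\mathcal E)\le18s^2\tau+\sqrt{\tau/2}<h^{-2}.$$

Draw $w$ from $q$. Then independently draw $u_i\sim q(\cdot|w,i)$ for every row and $v_j\sim q(\cdot|w,j)$ for every column. Give each variable $\gamma$ of row $i$ the value $\hat a(\gamma,(u_i,i),w)$, and treat the columns likewise. The expected number of violated constraints is $h^2P'(\mathcal E)<1$. Hence the system is satisfiable.

*Conclusion.* By (C3) and Step 5, computing $C_\theta$ to within $\epsilon=\bar\theta\delta\lambda\tau/8$ decides the system. Here $k\le5h=O(\sqrt K)$, and $\ell$ and $1/\epsilon$ are $(Ks)^{O(1)}$. The excluded running time would therefore contradict Marx's theorem. □
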